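# The least selection which explains a positive discrete or Gaussian recursive causal model is a variational gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a strictly positive distribution on a finite space, or a nondegenerate normal distribution, which is Markov with respect to a recursive causal graph. We determine the possible values of the probability of selection, over all DAGs with latent and selection variables which generate $P$ and entail the independences of the graph. They form the interval $(0,e^{-\lambda}]$, where $\lambda$ is the gap in a conditional entropy bound on the log partition function. The same formula holds for a maximal ancestral graph, provided that some Markov equivalent DAG generates $P$ with positive probability of selection.

## 1 Introduction

Richardson (2001) showed that the chain graph models which arise from a DAG by marginalizing and conditioning are exactly those of recursive causal graphs. His proof shows that the vertices on a collider free chordless cycle of length at least four are ancestors of selection variables in every such DAG. If the DAG is read as a generating process, a cycle of this kind is thus evidence that part of the population has been discarded. This note asks how large that part must be.

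The discarded units are never seen, and we place no restriction on the latent variables or on the form of the mechanisms. The question nevertheless has an exact answer for positive discrete and nondegenerate normal distributions (Theorem 4.4). For example, let $p(x)\propto\exp(\sum J_{uv}x_ux_v)$, with $x_v=\pm1$, be an Ising model on a chordless cycle of length at least four, and put $t_e=\tanh J_e$. Among DAGs which generate $p$ and entail the independences of the cycle, the largest probability of selection is

$$\frac{1+\prod_e t_e}{1+\min_e|t_e|}. \tag{1}$$

On a four-cycle with every $t_e=1/2$, at least $7/24$ of the population is missing.

Earlier work addresses whether selection has occurred and what it can produce. Ancestral graphs and their orientation rules locate the ancestors of selection variables (Richardson and Spirtes, 2002; Zhang, 2008). Lauritzen (1999) showed that hierarchical models can be generated by selection. Armen and Evans (2018) study the constraints that selection imposes, and Carey et al. (2025) study when DAGs with selection can be distinguished. Zaffalon et al. (2022) take the probability of selection, or a bound on it, as an input. To our knowledge its range of possible values has not been determined before.

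The quantity $\lambda$ in our answer comes from approximate inference. It is the error in a conditional entropy decomposition bound (Globerson and Jaakkola, 2007), and the discrete duality used in Section 3 is a version of one given by Ping et al. (2015). Bounds of this kind have been turned into samplers by Dymetman et al. (2012) and Liu et al. (2015). Our main contribution is the converse, that no DAG with latent variables which entails the same independences retains more of the population.

The argument has two halves. Section 3 constructs a process which retains a fraction $e^{-\lambda}$. Section 4 shows that this cannot be improved, and extends the construction to maximal ancestral graphs. We then evaluate or bound $\lambda$ in several cases in Section 5.

## 2 Basic concepts and definitions

We follow Lauritzen (1996) for graphical terminology, and Richardson and Spirtes (2002) for ancestral graphs. A *recursive causal graph* is a chain graph in which no endpoint of an undirected edge has a parent. It is a maximal ancestral graph. The independence model of a graph $\mathcal G$ is written $\mathfrak I(\mathcal G)$.

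Let $\mathcal D$ be a DAG whose vertices are partitioned into observed, latent and selection vertices $V,L,S$. For disjoint subsets of $V$, the triple $\langle A_1,A_2\mid A_3\rangle$ belongs to $\mathfrak I(\mathcal D)[^S_L$ when $A_3\cup S$ separates $A_1$ from $A_2$ in the moral graph of the ancestors of $A_1\cup A_2\cup A_3\cup S$. We call $\mathcal D$ *Markov equivalent* to $\mathcal G$ if $\mathfrak I(\mathcal D)[^S_L=\mathfrak I(\mathcal G)$.

A vertex of an undirected graph is *simplicial* if its neighbours are pairwise adjacent. A path through such a vertex can bypass it, so deleting it does not affect separation among the other vertices.

### 2.1 Processes and their yields

A *process* consists of such a DAG and a Markov kernel for each vertex given its parents. The selection variables are binary, and the other state spaces are standard Borel. If $Q$ is the joint law, the *yield* is
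$$y=Q(X_S=\mathbf 1),$$
which we require to be positive. The process *generates* the law of $X_V$ given $X_S=\mathbf 1$. It *explains* $(\mathcal G,P)$ if it generates $P$ and
$$\mathfrak I(\mathcal G)\subseteq\mathfrak I(\mathcal D)[^S_L .$$
Some such requirement is needed, since a complete DAG generates any $P$ without selection. If $P$ is faithful to $\mathcal G$, the inclusion is necessarily an equality.

We assume throughout that selection vertices have no children. This loses no generality (compare Armen and Evans, 2018, Lemma 3). Indeed, we may substitute the value 1 in the kernels of their children and delete the outgoing edges. This changes neither the restriction of $Q$ to $\{X_S=\mathbf 1\}$ nor $\mathfrak I(\mathcal D)[^S_L$.

### 2.2 Local systems and the gap

Let $\mathcal G$ be a maximal ancestral graph on $V$, and let $U$ be the set of vertices at which there is no arrowhead. The induced subgraph $\mathcal H=\mathcal G_U$ is undirected, and the restriction of $\mathfrak I(\mathcal G)$ to $U$ is $\mathfrak I(\mathcal H)$. Let $\mathbf C$ be the collection of complete subsets of $\mathcal H$, including $\emptyset$.

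Let $P$ obey the global Markov property for $\mathcal G$. We call its margin $P_U$ *regular* in either of two cases:

* *Discrete case:* $P_U$ is strictly positive on a finite product space.
* *Normal case:* $P_U$ is nondegenerate normal. We take its mean to be zero and write $K$ for its concentration matrix.

We assume that $P_U$ is regular, with density $p$ with respect to counting or Lebesgue measure $\nu$. Then
$$\log p(x)=\sum_{C\in\mathbf C}\theta_C(x_C).$$
In the discrete case this is the Hammersley–Clifford theorem. In the normal case we take the $\theta_C$ to be polynomials of degree at most two.

A *local system* is a family $\mu=(\mu_C)_{C\in\mathbf C}$ of laws for the $X_C$ such that $\mu_A$ is a margin of $\mu_C$ whenever $A\subseteq C$. In the normal case each $\mu_C$ must be centred, nondegenerate and normal. The $\mu_C$ need not be the margins of any joint distribution.

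A *frame* for $\mathcal H$ is a DAG $\mathcal B$ on $U$ in which every family $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ is complete in $\mathcal H$. Define
$$\Phi_{\mathcal B}(\mu)=\sum_{C\in\mathbf C}\int\theta_C\,d\mu_C+\sum_{v\in U}h_\mu\big(v\mid \mathrm{pa}_{\mathcal B}(v)\big),$$
where $h_\mu$ is the conditional entropy, relative to $\nu$, computed from $\mu_{\mathrm{fa}(v)}$. Taking the supremum over local systems and the minimum over frames, put
$$\lambda_{\mathcal B}=\sup_\mu\Phi_{\mathcal B}(\mu),\qquad \lambda=\min_{\mathcal B}\lambda_{\mathcal B}. \tag{2}$$
We call $\lambda$ the *gap*. If $p$ is specified up to a normalizing constant $Z$, then $\log Z+\lambda_{\mathcal B}$ is a conditional entropy decomposition bound on $\log Z$. The gap is finite in the discrete case, but may be infinite in the normal case.

For each local system $\mu$ there is a product probability measure $\gamma$, whose factors have bounded positive densities, such that $\mu_C\le c\,\gamma_C$ for all $C$ and some constant $c$. We may take the uniform law, or $N(0,\sigma^2I)$ with $\sigma$ large. The next result shows, in particular, that $\lambda$ does not depend on the choice of the $\theta_C$.

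**Proposition 2.1** *Let $f_1,\dots,f_r\in L^1(\gamma)$, where $f_i$ depends only on $x_{C_i}$ and $C_i\in\mathbf C$. If $\sum_if_i=0$ almost everywhere, then $\sum_i\int f_i\,d\mu_{C_i}=0$.*

*Proof:* We use the Hoeffding decomposition. Let $E_v$ integrate out $x_v$ against $\gamma_v$, and put $\Pi_A=\prod_{v\in A}(I-E_v)\prod_{v\notin A}E_v$. These operators on $L^1(\gamma)$ sum to the identity. The function $\Pi_Af_i$ depends only on $x_A$, and vanishes unless $A\subseteq C_i$. For $A\in\mathbf C$ it is $\mu_A$-integrable, since $\mu_A\le c\gamma_A$. The consistency of $\mu$ now gives
$$\sum_i\int f_i\,d\mu_{C_i}=\sum_{A\in\mathbf C}\int\Pi_A\Big(\sum_if_i\Big)d\mu_A=0.\qquad\square$$

## 3 Generating a distribution from a frame

A *simple process* for $\mathcal H$ has no latent variables. It draws $X_U$ from a frame $\mathcal B$, and for each $C\in\mathbf C$ it has a selection variable with parents $C$, which equals 1 with probability $w_C(x_C)$. Every vertex of $U$ is an ancestor of $S$, and deleting $S$ from the moral graph leaves $\mathcal H$. Its DAG is therefore Markov equivalent to $\mathcal H$.

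If its kernels have densities $q_v$, the process generates $P_U$ with yield $y$ exactly when, almost everywhere,
$$\prod_{v\in U}q_v(x_v\mid x_{\mathrm{pa}(v)})\prod_{C\in\mathbf C}w_C(x_C)=y\,p(x). \tag{3}$$

**Theorem 3.1** *If $P_U$ is regular and $\lambda_{\mathcal B}<\infty$, then some simple process with frame $\mathcal B$ generates $P_U$ with yield $e^{-\lambda_{\mathcal B}}$.*

*Proof in the discrete case:* The function $\Phi_{\mathcal B}$ is concave and continuous on a product of simplices, one for each $C$. Consistency is a set of linear constraints, and the uniform system satisfies them and lies in the relative interior. Hence Lagrange multipliers exist (Rockafellar, 1970, Theorem 28.2). Write them as functions $\delta_{A,C}(x_A)$ for $A\subsetneq C$. The Lagrangian is $\Phi_{\mathcal B}$ with $\theta_C$ replaced by
$$\theta'_C=\theta_C+\sum_{A\subsetneq C}\delta_{A,C}-\sum_{C'\supsetneq C}\delta_{C,C'},$$
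and $\sum_C\theta'_C=\log p$.

The Lagrangian may be maximized over each simplex separately. Since distinct vertices have distinct families, we obtain $\lambda_{\mathcal B}=\sum_Cm_C$, with $m_C$ as follows.

* If $C$ is not a family, then $m_C=\max\theta'_C$. In this case put $w_C=\exp(\theta'_C-m_C)$.
* If $C=\mathrm{fa}(v)$, let $z_v(x_{\mathrm{pa}(v)})=\sum_{x_v}\exp\theta'_C$. Gibbs' variational principle gives $m_C=\max\log z_v$. Put $q_v=\exp(\theta'_C)/z_v$ and $w_C=z_ve^{-m_C}$.

Each $w_C$ is at most 1, and (3) holds with $y=e^{-\lambda_{\mathcal B}}$.

*Proof in the normal case:* Let $n=|U|$, and let $\mathbb S$ be the space of symmetric matrices which vanish at pairs of distinct non-adjacent vertices. A local system corresponds to a matrix $\Sigma\in\mathbb S$ whose blocks $\Sigma_{CC}$, $C\in\mathbf C$, are positive definite. The conditional variance of $v$ given its parents is
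$$\sigma_v(\Sigma)=\inf\{a^\top\Sigma a:\ a_v=1,\ a\text{ supported on }\mathrm{fa}(v)\},$$
and
$$2\Phi_{\mathcal B}(\Sigma)=\log\det K+n-\mathrm{tr}(K\Sigma)+\sum_v\log\sigma_v(\Sigma). \tag{4}$$

For $K'\in\mathbb S$ define
$$g(K')=\sup\Big\{\sum_v\log (N_v)_{vv}:\ K'=\sum_vN_v+\sum_CM_C\Big\}. \tag{5}$$
Here $N_v$ and $M_C$ are positive semidefinite, supported on $\mathrm{fa}(v)$ and $C$ respectively, and $\log0=\sup\emptyset=-\infty$. Each summand has trace at most $\mathrm{tr}\,K'$. By compactness, $g<\infty$, $g$ is upper semicontinuous, and a finite supremum is attained. Also $g$ is concave and $g(I)\ge0$. The Fenchel–Moreau theorem therefore gives
$$g(K)=\inf_{\Sigma\in\mathbb S}\{\mathrm{tr}(K\Sigma)+g^\circ(\Sigma)\},\qquad g^\circ(\Sigma)=\sup_{K'}\{g(K')-\mathrm{tr}(K'\Sigma)\}.$$

Maximizing over the $M_C$ shows that $g^\circ(\Sigma)=\infty$ unless every $\Sigma_{CC}$ is positive semidefinite. When they all are, the minimum of $\mathrm{tr}(N_v\Sigma)$ subject to $(N_v)_{vv}=t$ is $t\sigma_v(\Sigma)$, as is seen by writing $N_v$ as a sum of rank one matrices. Thus $g^\circ(\Sigma)=-n-\sum_v\log\sigma_v(\Sigma)$. Adding $\epsilon I$ to $\Sigma$ does not decrease any $\sigma_v$, so the infimum may be restricted to positive definite blocks. Comparison with (4) gives
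$$g(K)=\log\det K-2\lambda_{\mathcal B}. \tag{6}$$

Take an optimal decomposition of $K$ in (5), and let $a_v$ be column $v$ of $N_v$ divided by $(N_v)_{vv}^{1/2}$. The matrix $N_v-a_va_v^\top$ is positive semidefinite, and we add it to $M_{\mathrm{fa}(v)}$. Now put
$$q_v=\Big(\frac{(N_v)_{vv}}{2\pi}\Big)^{1/2}e^{-(a_v^\top x)^2/2},\qquad w_C=e^{-x^\top M_Cx/2}.$$
By (6), equation (3) holds with $y=e^{-\lambda_{\mathcal B}}$. $\square$

**Corollary 3.2** *Let $\mathcal G$ be a recursive causal graph, and let $P$ be Markov with respect to $\mathcal G$, with $P_U$ regular. If $0<y\le e^{-\lambda}$, then $P$ is generated with yield $y$ by a process without latent variables whose DAG is Markov equivalent to $\mathcal G$.*

*Proof:* Apply Theorem 3.1 to an optimal frame, and reduce the constant $w_\emptyset$ until the yield is $y$. Add the vertices of $V\setminus U$ in topological order, with their parents in $\mathcal G$ and their conditional laws under $P$. By the Markov property the resulting process generates $P$.

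Let $A\subseteq V$. In the new DAG, form the moral graph of the ancestors of $A\cup S$ and delete $S$. What remains is the moral graph of the smallest anterior set of $\mathcal G$ containing $A$, together with some components of $\mathcal H$ which are not joined to it. Hence the two independence models agree. $\square$

## 4 The yield of a DAG under marginalizing and conditioning

### 4.1 An upper bound for every explanation

The aim of this subsection is the following bound.

**Lemma 4.1** *If $P_U$ is regular and a process with yield $y$ explains $(\mathcal G,P)$, then $y\le e^{-\lambda}$.*

Its proof depends on the fact that latent variables can be removed at no cost in yield. No regularity is needed for this.

**Lemma 4.2** *Let $\mathcal H$ be an undirected graph on $U$. If a process with yield $y$ explains $(\mathcal H,P_U)$, then so does a simple process with yield $y$.*

*Proof:* Delete the latent vertices which are not ancestors of $U\cup S$, and let $\mathcal M$ be the moral graph of the remaining DAG $\mathcal D$. If $u$ and $v$ are not adjacent in $\mathcal H$, then $\langle u,v\mid U\setminus\{u,v\}\rangle\in\mathfrak I(\mathcal D)[^S_L$. Consequently:

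$(*)$ Two vertices of $U$ are adjacent in $\mathcal H$ if they are joined in $\mathcal M$ by a path whose interior, possibly empty, lies in $L$.

*Step 1: the probability of selection factorizes.* Call the connected components of $\mathcal M_{L\cup S}$ *blocks*, and let $\partial\Lambda\subseteq U$ be the boundary of a block $\Lambda$. Selection vertices have no children, so they are simplicial in $\mathcal M$ and can be bypassed. By $(*)$, each $\partial\Lambda$ is complete in $\mathcal H$.

The law $Q$ is globally Markov with respect to $\mathcal M$. Given $X_U$, the blocks are therefore independent, and the law of each depends only on its boundary. Hence
$$Q(X_S=\mathbf 1\mid x_U)=\prod_\Lambda Q(X_{S\cap\Lambda}=\mathbf 1\mid x_{\partial\Lambda}).$$
Let $w_C$ be the product of the factors with $\partial\Lambda=C$.

*Step 2: the law before selection factorizes over a frame.* Order $\mathcal D$ topologically, with $S$ last. For $v\in U$, let $\mathcal M_v\subseteq\mathcal M$ be the moral graph of the initial segment ending at $v$. Let $\mathrm{pa}_{\mathcal B}(v)$ consist of the earlier vertices of $U$ which are joined to $v$ in $\mathcal M_v$ by a path with interior in $L$. This set separates $v$ in $\mathcal M_v$ from the other earlier vertices of $U$. Thus $Q_U$ is the product of the kernels $Q_v(dx_v\mid x_{\mathrm{pa}_{\mathcal B}(v)})$.

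By $(*)$, $v$ is adjacent in $\mathcal H$ to each member of $\mathrm{pa}_{\mathcal B}(v)$. Given two such members, join their paths at $v$. Since $v$ has no children in the initial segment, it is simplicial in $\mathcal M_v$ and can be bypassed. By $(*)$ the two members are adjacent, so $\mathcal B$ is a frame.

The kernels $Q_v$ and the functions $w_C$ define the required simple process. $\square$

*Proof of Lemma 4.1:* If $V\setminus U$ is treated as latent, the process explains $(\mathcal H,P_U)$. By Lemma 4.2 we may replace it with a simple process having frame $\mathcal B$ and the same yield.

In the normal case the kernels $Q_v$ need not have densities. The Lebesgue decomposition for kernels provides jointly measurable densities $q_v$ for their absolutely continuous parts, and measurable sets with null $x_v$-sections which carry the singular parts. Outside a $\nu$-null set, $Q_U$ has density $\prod_vq_v$. In both cases, then, (3) holds almost everywhere, with $\int q_v\,d\nu_v\le1$. Since $p>0$ we may take logarithms:
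$$\log y+\sum_C\theta_C=\sum_v\log q_v+\sum_C\log w_C. \tag{7}$$

Fix a local system $\mu$, and choose $\gamma$ as in Section 2.2. The left side of (7) is $\gamma$-integrable. Every term on the right has an integrable positive part, because $\log w_C\le0$ and $\log q_v\le q_v$. It follows that every term is integrable. By Proposition 2.1 and Gibbs' inequality,
$$\log y+\sum_C\int\theta_C\,d\mu_C\ \le\ \sum_v\int\log q_v\,d\mu_{\mathrm{fa}(v)}\ \le\ -\sum_vh_\mu(v\mid\mathrm{pa}_{\mathcal B}(v)).$$
Thus $-\log y\ge\Phi_{\mathcal B}(\mu)$ for every $\mu$, and so $-\log y\ge\lambda_{\mathcal B}\ge\lambda$. $\square$

### 4.2 Maximal ancestral graphs

When $\mathcal G$ has bidirected edges, latent variables may impose constraints beyond conditional independence, so a Markov distribution may have no explanation. We show that if a Markov equivalent explanation exists, then only the undirected part limits the yield.

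**Lemma 4.3** *Let $\mathcal G$ be a maximal ancestral graph, and let $P$ be generated by a process whose DAG is Markov equivalent to $\mathcal G$. If a simple process for $\mathcal H$ generates $P_U$ with yield $y$, then $P$ is generated with yield $y$ by a process whose DAG is Markov equivalent to $\mathcal G$.*

*Proof:* Let $(\mathcal D,Q)$ be the given process for $P$. Put $A=\mathrm{An}_{\mathcal D}(S)$, $W=A\cap V$ and $\mathcal M=(\mathcal D_A)^m$. Let $\mathcal H'$ join two vertices of $W$ when they are joined in $\mathcal M$ by a path with interior in $L$. The restriction of $\mathfrak I(\mathcal G)$ to $W$ is then $\mathfrak I(\mathcal H')$.

No set separates two vertices which are adjacent in $\mathcal H'$, so by maximality they are adjacent in $\mathcal G$. Any other pair in $W$ is separated by the rest of $W$. Thus $\mathcal H'$ is the skeleton of $\mathcal G_W$.

*Step 1: generating $P_W$ with yield $y$.* List $W\setminus U$ as $v_1,\dots,v_r$, with ancestors in $\mathcal G$ before their descendants. Put $W_i=(U\cap W)\cup\{v_1,\dots,v_i\}$, and let $C_i$ be the set of neighbours of $v_i$ in $W_{i-1}$.

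An edge between $u\in C_i$ and $v_i$ is not undirected, since $v_i\notin U$. Nor is it $v_i\to u$, since $u$ lies in $U$ or precedes $v_i$. It therefore has an arrowhead at $v_i$. Any two vertices $u,u'\in C_i$ are thus connected through the collider $v_i$ given $W\setminus\{u,u'\}$, and so are adjacent in $\mathcal H'$.

Hence $v_i$ is simplicial in $\mathcal H'_{W_i}$. Deleting $v_r,\dots,v_1$ in turn shows that the restriction of $\mathfrak I(\mathcal G)$ to $W_i$ is $\mathfrak I(\mathcal H'_{W_i})$, for every $i\ge0$.

In particular, the given simple process, with $U\setminus W$ treated as latent, explains $(\mathcal H'_{W_0},P_{W_0})$. Lemma 4.2 replaces it with a simple process on $W_0$ with yield $y$. Add each $v_i$ with parents $C_i$ and kernel $P(dx_{v_i}\mid x_{C_i})$, and put $w_C=1$ for each new complete set. Since $P_{W_i}$ is Markov with respect to $\mathcal H'_{W_i}$, this gives a simple process for $\mathcal H'$ which generates $P_W$ with yield $y$.

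*Step 2: restoring the other variables.* Divide $A\setminus W$ into blocks as in Lemma 4.2. Given $X_W$ and $X_S=\mathbf 1$, the blocks are independent under $Q$, with laws
$$Q(dx_\Lambda\mid x_{\partial\Lambda},\,X_{S\cap\Lambda}=\mathbf 1).$$
For each block, add to the process of Step 1 a single latent vertex with parents $\partial\Lambda$ and this kernel. Then add the vertices of $\mathcal D$ outside $A$ with their original kernels, reading any latent parent in $A$ from the vertex for its block. Selection does not affect the law of these variables given $X_A$. The new process therefore generates $P$ with yield $y$.

*Step 3: Markov equivalence.* Fix a triple of subsets of $V$. Its ancestors among the original vertices outside $A$ are the same in both DAGs. In each DAG, form the moral graph used to test the triple and delete the selection vertices.

In the graph obtained from $\mathcal D$, each nonempty $\Lambda\setminus S$ is connected and adjacent to all of $\partial\Lambda$, because selection vertices were simplicial. Contract each such set to one vertex and complete $\partial\Lambda$. This does not change separation among observed vertices. The result is the graph obtained from the new DAG, apart from block vertices having no child among the ancestors of the triple. Those vertices are simplicial, so the triple holds in one DAG exactly when it holds in the other. $\square$

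### 4.3 Characterization of the attainable yields

Combining the construction with the upper bound gives our main result.

**Theorem 4.4** *Let $\mathcal G$ be a maximal ancestral graph, and let $P$ be Markov with respect to $\mathcal G$, with $P_U$ strictly positive on a finite space or nondegenerate normal. Suppose that either*

(a) *$\mathcal G$ is a recursive causal graph, or*

(b) *$P$ is generated by some process whose DAG is Markov equivalent to $\mathcal G$.*

*Then for $y>0$ the following are equivalent:*

(i) *some process with yield $y$ explains $(\mathcal G,P)$;*

(ii) *$P$ is generated with yield $y$ by a process whose DAG is Markov equivalent to $\mathcal G$;*

(iii) *$y\le e^{-\lambda}$, where $\lambda$ is the gap defined in (2).*

*In case (a), the process in (ii) can be chosen to have no latent variables.*

*Proof:* Clearly (ii) implies (i), and (i) implies (iii) by Lemma 4.1. In case (a), Corollary 3.2 shows that (iii) implies (ii). In case (b), apply Theorem 3.1, reduce $w_\emptyset$ to obtain yield $y$, and apply Lemma 4.3. $\square$

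This answers the question for every chain graph and every positive discrete or nondegenerate normal distribution faithful to it. If the chain graph is Markov equivalent to a recursive causal graph, case (a) applies. Otherwise there is no explanation, by Theorem 4.8 of Richardson (2001).

## 5 Evaluating the gap

### 5.1 Chordless cycles

Let $\tau$ be the least number of vertices whose deletion makes $\mathcal H$ chordal. Suppose that $\mathcal H$ has an edge. Let $\epsilon$ be the least conditional mutual information $I_P(X_u;X_v\mid X_A)$, over adjacent $u,v\in U$ and sets $A\subseteq U\setminus\{u,v\}$ with $A\cup\{v\}$ complete. If $P$ is faithful to $\mathcal G$, then $\epsilon>0$. In the discrete case put $\Delta=\max_v\sum_{C\ni v}(\max\theta_C-\min\theta_C)$.

**Theorem 5.1** *If $P_U$ is regular then $\lambda\ge\epsilon\tau$. In the discrete case, also $\lambda\le\Delta\tau$.*

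*Proof:* Order a frame $\mathcal B$ topologically, and let $\mu$ consist of the margins of $P_U$. Writing $\mathrm{pre}(v)$ for the predecessors of $v$, the chain rule gives
$$\Phi_{\mathcal B}(\mu)=\sum_vI_P\big(X_v;X_{\mathrm{pre}(v)\setminus\mathrm{pa}(v)}\mid X_{\mathrm{pa}(v)}\big).$$
A vertex contributes at least $\epsilon$ if it has an earlier neighbour which is not its parent. Every other vertex has a complete set of earlier neighbours, so these other vertices induce a chordal graph. There are therefore at least $\tau$ vertices of the first kind.

For the upper bound, let $\mathcal H_{U\setminus R}$ be chordal, with $|R|=\tau$. The law proportional to $\exp\sum_{C\cap R=\emptyset}\theta_C$ factorizes over a perfect orientation of $\mathcal H_{U\setminus R}$, with the vertices of $R$ isolated. Put $w_C=\exp(\theta_C-\max\theta_C)$ if $C$ meets $R$, and $w_C=1$ otherwise. This simple process generates $P_U$ with yield at least $e^{-\Delta\tau}$, and Lemma 4.1 completes the proof. $\square$

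Thus, for discrete models with $\epsilon$ bounded away from zero and $\Delta$ bounded, the largest yield decays exponentially in $\tau$.

### 5.2 Discrete models without triangles

Suppose that $\mathcal H$ is connected and has no triangles. Its frames are then rooted forests, and
$$\sum_vh_\mu(v\mid\mathrm{pa}_{\mathcal B}(v))=\sum_vh_\mu(v)-\sum_{e\in\mathcal B}I_\mu(e), \tag{8}$$
where $I_\mu(e)\ge0$ is the mutual information under $\mu_e$. The minimum in (2) is therefore attained at a spanning tree, with an arbitrary root.

**Theorem 5.2** *Let $\mathcal H$ be connected and triangle-free, and let $p(x)=Z^{-1}\prod_{e=uv}\psi_e(x_u-x_v)$, where $x_v\in\mathbb Z_k$ and $\psi_e>0$. Then*
$$e^{-\lambda}=\frac{Z}{k\,\prod_{e\in\mathcal T}\big(\sum_z\psi_e(z)\big)\prod_{e\notin\mathcal T}\max_z\psi_e(z)},$$
*where $\mathcal T$ is a minimum spanning tree for the weights $\log\big(\sum_z\psi_e(z)/\max_z\psi_e(z)\big)$.*

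*Proof:* Fix any rooted spanning tree $\mathcal T$, and split $\Phi_{\mathcal T}(\mu)+\log Z$ into three kinds of term.

* The entropy of the root is at most $\log k$.
* For a tree edge $e$ from $u$ to $v$, we have $\int\log\psi_e\,d\mu_e+h_\mu(v\mid u)\le\log\sum_z\psi_e(z)$.
* For any other edge, $\int\log\psi_e\,d\mu_e\le\log\max_z\psi_e(z)$.

Take $\mu_e(x_u,x_v)=r_e(x_u-x_v)/k$, where the law $r_e$ is proportional to $\psi_e$ on tree edges and is concentrated at a maximizer of $\psi_e$ on other edges. All vertex margins are uniform, so this is a local system, and it attains every bound. It remains only to minimize over $\mathcal T$. $\square$

For these models, then, the spanning tree proposal which Dymetman et al. (2012) take as their starting point is optimal among all explanations, if the tree is chosen as above.

For the Ising model without external field, the high temperature expansion of $Z$ and the identity $e^{|J_e|}=(1+|t_e|)\cosh J_e$ give
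$$e^{-\lambda}=\frac{\sum_F\prod_{e\in F}t_e}{\prod_{e\notin\mathcal T}(1+|t_e|)}. \tag{9}$$
Here $F$ ranges over the edge sets in which every degree is even, and $\mathcal T$ is a maximum spanning tree for the weights $|J_e|$. On a cycle, this is (1).

For a square grid with $N$ vertices and common coupling $J>0$, Theorem 5.2 gives $\lambda=N\log(1+e^{2J})-\log Z+o(N)$. At the critical point $e^{2J}=1+\sqrt2$, Onsager's (1944) solution gives $N^{-1}\log Z\to\frac12\log2+2G/\pi$, where $G$ is Catalan's constant. Hence
$$\lambda/N\to\log(1+\sqrt2)-2G/\pi=0.298\ldots$$

By (1), the largest yield on a single cycle tends to zero as $\prod_et_e\to-1$. This cannot happen for binary variables with positive interactions, whatever their strength and whatever the external fields.

**Theorem 5.3** *Let $\mathcal H$ be connected and triangle-free, with $|U|-1+r$ edges. Suppose that the variables are binary, $p$ is positive, and every edge has a nonnegative conditional log odds ratio. Then $e^{-\lambda}\ge2^{-r}$, and for each $r$ this constant is best possible.*

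*Proof:* Ruozzi (2012) proved that, for binary log-supermodular models, the Bethe partition function is at most the true one. In our notation, every local system satisfies
$$\sum_C\int\theta_C\,d\mu_C+\sum_vh_\mu(v)-\sum_{e\in\mathcal H}I_\mu(e)\le0.$$
By (8), $\Phi_{\mathcal T}(\mu)\le\sum_{e\notin\mathcal T}I_\mu(e)\le r\log2$ for any spanning tree $\mathcal T$.

For sharpness, take $r$ cycles of length $m$ sharing one vertex, with every $t_e=t>0$. By (9), $e^{-\lambda}=((1+t^m)/(1+t))^r$. Let $m\to\infty$ and then $t\to1$. $\square$

### 5.3 Normal models

**Proposition 5.4** *In the normal case, $\lambda<\infty$ if and only if $\mathrm{tr}(K\Sigma)>0$ for every nonzero $\Sigma\in\mathbb S$ whose blocks $\Sigma_{CC}$, $C\in\mathbf C$, are positive semidefinite.*

*Proof:* If the condition holds, compactness gives $\mathrm{tr}(K\Sigma)\ge c\,\mathrm{tr}\,\Sigma$ for all such $\Sigma$ and some $c>0$. Since $\sigma_v(\Sigma)\le\Sigma_{vv}$, the expression (4) is bounded above.

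If the condition fails at $\Sigma$, fix a frame and consider $I+t\Sigma$. Every $\sigma_v(I+t\Sigma)$ is at least 1. For the first vertex in topological order with $\Sigma_{vv}>0$, it equals $1+t\Sigma_{vv}$. Hence (4) tends to infinity with $t$. $\square$

For example, let $\mathcal H$ be a four-cycle, and let $K$ have unit diagonal, $K_{12}=K_{23}=K_{34}=-\rho$ and $K_{14}=\rho$. For $0<\rho<1/\sqrt2$ this matrix is positive definite, with determinant $(1-2\rho^2)^2$. If $\rho\ge1/2$ there is no explanation, as is seen by taking $\Sigma_{vv}=1$ and $\Sigma_{uv}=-\mathrm{sign}\,K_{uv}$. The value $1/2$ is also the threshold for walk-summability (Malioutov et al., 2006). Drton and Yu (2010) found an analogous obstruction for covariance graphs.

For $\rho<1/2$ the largest yield is
$$e^{-\lambda}=\Big(\frac{1-2\rho}{1-2\rho^2}\Big)^{1/2}.$$
To see this, note that the four spanning trees are equivalent under relabelling and changes of sign, so we may use the frame $1\to2\to3\to4$. In (5), the matrix $M=M_{\{1,4\}}$ must have off-diagonal entry $\rho$. At the optimum, $e^{g(K)}=\det\sum_va_va_v^\top\le\det(K-M)$. Conversely, whenever the tridiagonal matrix $K-M$ is positive definite, its Cholesky factorization attains this bound. By concavity and symmetry we may take $M_{11}=M_{44}$, and by monotonicity both equal $\rho$. Then $\det(K-M)=(1-2\rho)(1-2\rho^2)$, and (6) gives the formula.

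## 6 Discussion

The bound $1-e^{-\lambda}$ on the missing fraction depends only on the graph and the selected distribution. In the discrete case $\lambda$ is continuous in $p$, so for a given graph it can be estimated consistently from selected data.

Local systems which are not the margins of a joint distribution are essential to its sharpness. For the four-cycle of the introduction, the margins of $P$ itself show only that about 10% of the population is missing, whereas the sharp figure is about 29%. Moreover, margins of joint distributions always give $\Phi_{\mathcal B}\le|U|\log2$ for binary variables, while (1) shows that $\lambda$ is unbounded on a four-cycle. Systems without a joint distribution are familiar from Bell experiments, where Pearle (1970) asked a related question about data rejection for one fixed causal structure.

Our results have three limitations. First, selection must have positive probability, so conditioning on an exact value of a continuous variable is not covered. Second, for distributions with zeros Lemma 4.2 still removes the latent variables, but we have not given a counterpart of (2). Finally, although each $\lambda_{\mathcal B}$ is the value of a concave program, the minimum over frames is combinatorial. Theorem 5.2 reduces it to a spanning tree problem in one family of models, and we make no claim of an efficient algorithm in general.
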